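# A Fixed Extremum Seeking Perturbation Must Be Unpredictable to Tolerate Every Minimum-Phase Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic perturbations were proposed for extremum seeking (ES) because they are hard to predict. Their lack of time scale separation from the actuator was treated as a separate complication. We show that the two matters are linked. We study the discrete time ES loop with a quadratic map, a stable linear actuator, and fixed stationary ergodic perturbation and demodulation signals, in the limit of small adaptation gain. For one input, a perturbation can be demodulated so that the loop converges for every minimum-phase actuator if and only if it cannot be predicted exactly, by linear means, from its own past. If the relative degree is known, the only other possibility is a spectral line at the Nyquist frequency. We determine all successful designs by a Hausdorff moment condition. For known relative degree, the best guaranteed gain equals the prediction error, which makes the white design of Manzie and Krstic minimax optimal. For several inputs with separate actuators, one scalar noise source suffices, whereas no design tolerates all coupled minimum-phase actuators. Finally, with a decreasing gain and a known box containing the optimum, one algorithm converges almost surely for all separate stable actuators that have no real zero in $[1,\infty)$.

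**Index Terms**—Actuator dynamics, extremum seeking (ES), linear prediction, moment problem.

## I. INTRODUCTION

The standard stability theory of extremum seeking (ES) requires a periodic perturbation that is slow compared with the plant [8], [16]. Manzie and Krstic [12] replaced it by a sequence of independent random variables, partly because periodic motion is easy to predict. Such a sequence cannot be slow. To accommodate an actuator of relative degree $n$, they delayed the demodulating signal by $n$ samples, and they analyzed the resulting loop for a first order actuator. This note asks how large a class of actuators one fixed pair of signals can tolerate, and which signals do so.

Let $q=z^{-1}$ be the unit delay. Write the actuator $G(z)$ as $g(q)=\sum_{m\ge1}g_mq^m$, and the washout filter $H(z)$ as $\eta(q)=\sum_{m\ge0}\eta_mq^m$. With perturbation $v_k\in\mathbb R^N$ and demodulating signal $d_k\in\mathbb R^N$, the loop is

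$$
\begin{aligned}
u_k&=g(q)(x_k+v_k),\\
y_k&=(u_k-u^*)^TA(u_k-u^*)+y_{\min},\\
x_{k+1}&=x_k-\beta\, d_k\,\eta(q)y_k .
\end{aligned}\tag{1}
$$

**Assumption 1.1:** The sequence $(v_k,d_k)_{k\in\mathbb Z}$ is stationary and ergodic with zero mean, $\mathbb E|v_0|^4<\infty$ and $\mathbb E|d_0|^2<\infty$. It depends neither on $\beta$ nor on the plant.

We call $(v,d)$ a *design*, and call it *symmetric* if $(-v,-d)$ has the same law. The design of [12] has $v$ independent and symmetrically distributed, with $d_k=v_{k-n}$. Periodic and quasi-periodic designs are included by randomizing the phase.

Existing treatments of actuator dynamics in periodic ES fall into three groups.

- The perturbation is slowed down [8], [16]. This also underlies a recent result for unknown bounded delays [6].
- The frequency response at the perturbation frequency is assumed partly known [3], [7], [15].
- The relative degree is known and the frequency is taken high enough for the given plant [14].

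In each group the signals are adjusted to the plant. On the stochastic side, Liu and Krstic [11] treat dynamic plants through a quasi-steady-state reduction, and Lauand and Meyn [10] use correlated perturbations to reduce variance on static maps. We know of no earlier characterization of the designs that tolerate a whole minimum-phase class, and of no earlier result in which unpredictability is necessary for convergence.

For one input, Theorem 2 gives such a characterization. Theorem 3 deduces that unpredictability of $v$ is necessary and sufficient when the relative degree is unknown. For known relative degree, Theorem 4 identifies the best guaranteed gain with the prediction error. Theorem 5 defeats every periodic design without a Nyquist component by an actuator with one zero and two poles, apart from delay. Theorem 6 treats several inputs, and Theorem 7 gives almost sure convergence with a decreasing gain and projection.

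The lower bounds concern the loop (1) with fixed signals. They do not apply to schemes that identify the actuator, or that slow the perturbation as $\beta\to0$.

The tools are classical: Hausdorff's moment theorem [5], linear prediction [2], and averaging as in [9], [11]. Theorem 2 has three mathematical relatives. Fam and Meditch [4] described the convex hull of the stable polynomials through products of powers of $1+q$ and $1-q$. Mashreghi and Ransford [13] showed that a complex functional on the Hardy space that vanishes on no outer function is a multiple of a point evaluation. Positive functionals on $H^\infty$ are represented by measures on a symmetry axis in [1].

## II. CONVERGENCE OF THE LOOP WITH ACTUATOR DYNAMICS

**Assumption 2.1:** The matrix $A$ is symmetric and positive definite. The actuator $G$ is real rational, strictly proper and stable, and $G(1)$ is nonsingular. The filter is $H=1$ or $H(z)=(z-1)/(z+h)$ with $|h|<1$. The integrator starts at time zero, so that $x_k=x_0$ for $k\le0$.

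Assumptions 1.1 and 2.1 hold throughout. The optimal state is $x^*=G(1)^{-1}u^*$. For a scalar stationary sequence $s$ we write $\|s\|=(\mathbb Es_0^2)^{1/2}$.

### A. The Averaged System

Put $w=\eta(q)v$ and $\tilde v=g(q)v$, and define

$$
C_m=\mathbb E(d_0w_{-m}^T),\qquad K=\sum_{m\ge1}C_mg_m^T,\qquad b=\mathbb E\big(d_0\,\eta(q)(\tilde v_0^TA\tilde v_0)\big).
$$

Freezing $x$ in (1) and taking expectations gives the averaged system

$$
\dot{\bar x}=f(\bar x)=-2KAG(1)(\bar x-x^*)-b,\qquad \bar x(0)=x_0. \tag{2}
$$

For a symmetric design $b=0$. Since $w$ is ergodic with zero mean, the mean ergodic theorem gives

$$
\frac1M\sum_{m=1}^MC_m\to0\quad\text{as }M\to\infty. \tag{3}
$$

We say that a design *succeeds* for a given plant if there is a point $x^\infty$ such that, for every $x_0$ and $\delta>0$,

$$
\lim_{t\to\infty}\ \limsup_{\beta\to0}\ \mathbb P\big(|x_{\lfloor t/\beta\rfloor}-x^\infty|>\delta\big)=0 .
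$$

**Theorem 1:** For every $x_0$ and $T>0$, almost surely

$$
\max_{0\le k\le T/\beta}|x_k-\bar x(\beta k)|\to0\quad\text{as }\beta\to0 .
$$

Hence a design succeeds if and only if every eigenvalue of $KAG(1)$ has positive real part. If a successful design is symmetric, then $x^\infty=x^*$.

**Remark 1:** This adapts the averaging result of [11] to loops with memory and unbounded signals. We take $\beta\to0$ first because, without projection, loops of this kind can diverge even on quadratic maps [10]. Section IV treats the infinite horizon.

**Proof of Theorem 1:** For a bounded sequence $\xi$, let $F_k(\xi)$ be the value of $-d_k\eta(q)y_k$ when $x=\xi$. For a constant sequence with value $a$, write $F_k(a)$. Fix $R>1+\max_{t\le T}|\bar x(t)|$. For sequences bounded by $R$,

$$
|F_k(\xi)-F_k(\xi')|\le\sum_{m\ge0}\Lambda_{k,m}|\xi_{k-m}-\xi'_{k-m}|, \tag{4}
$$

where, for a constant $C_R$,

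$$
\Lambda_{k,m}=C_R|d_k|\sum_{i+j=m}|\eta_i||g_j|(1+|\tilde v_{k-i}|).
$$

The filter coefficients decay geometrically, so $\Lambda_k=\sum_m(1+m)\Lambda_{k,m}$ is stationary, ergodic and integrable. Thus $\beta\sum_{k\le T/\beta}\Lambda_k$ stays bounded almost surely as $\beta\to0$. Also

$$
F_k(a)-f(a)=\sum_iQ_i(a)\zeta_{i,k}. \tag{5}
$$

This is a finite sum in which the $Q_i$ are monomials and the $\zeta_i$ are stationary, ergodic and integrable with zero mean. Birkhoff's theorem gives $\sum_{j<k}\zeta_{i,j}=o(k)$ almost surely.

Let $\bar x_k=\bar x(\beta\max(k,0))$, and let $\bar x$ also denote this sequence. By (4), $|F_k(\bar x)-F_k(\bar x_k)|=O(\beta)\Lambda_k$. The sequences $Q_i(\bar x_k)$, $k\le T/\beta$, have total variation bounded uniformly in $\beta$. Summation by parts in (5), together with $\beta\sum_{j<k}f(\bar x_j)=\bar x_k-x_0+O(\beta)$, therefore gives

$$
\varepsilon_\beta=\max_{k\le T/\beta}\Big|\bar x_k-x_0-\beta\sum_{j<k}F_j(\bar x)\Big|\to0 .
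$$

Let $D_k=\max_{j\le k}|x_j-\bar x_j|$. As long as $D_{k-1}\le1$, (4) yields $D_k\le\varepsilon_\beta+\beta\sum_{j<k}\Lambda_jD_j$, and so

$$
D_k\le\varepsilon_\beta\exp\Big(\beta\sum_{j<k}\Lambda_j\Big).
$$

For small $\beta$ this bound is below one up to time $T/\beta$, so it holds throughout and tends to zero.

Success is therefore equivalent to convergence of all solutions of (2) to one point. This gives the remaining statements. ■

## III. PERTURBATIONS THAT TOLERATE AN UNKNOWN ACTUATOR

### A. Scalar Case

Let $N=1$, and write $c_m=\mathbb E(d_0w_{-m})$ and $K(g)=\sum_mc_mg_m$. By Theorem 1, whatever the map, the design succeeds exactly when

$$
g(1)K(g)>0. \tag{6}
$$

If $g(1)K(g)<0$ we call the loop *repelling*. In that case, for all initial states but one, the true state leaves any given bounded set within $O(1/\beta)$ steps, with probability tending to one.

We use three classes of stable actuators.

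- $\mathcal M_n$ contains the minimum-phase actuators of relative degree $n$. That is, $g=q^np$, where $p$ has no zero in the closed unit disc.
- $\mathcal M=\bigcup_{n\ge1}\mathcal M_n$.
- $\mathcal Z_\rho$, for $0\le\rho<1$, contains the actuators for which $G$ has no zero in the real interval $[1,1/\rho)$, with $1/0=\infty$. That is, $g(r)\ne0$ for $\rho<r\le1$.

Note that $\mathcal M\subset\mathcal Z_0$. The classes place no bound on order or settling time.

**Theorem 2:** Consider the condition that, for a finite positive measure $\mu$,

$$
c_{n+m}=\int r^m\,d\mu(r)\qquad\text{for all }m\ge0. \tag{7}
$$

(a) A design succeeds on all of $\mathcal M_n$ if and only if (7) holds with $\mu$ nonzero and carried by $[-1,1)$.

(b) It succeeds on all of $\mathcal M$ if and only if (7) holds for $n=1$, with $\mu$ carried by $[0,1)$ and $\mu((0,1))>0$.

(c) It succeeds on all of $\mathcal Z_\rho$ if and only if (7) holds for $n=1$, with $\mu$ carried by $[\rho,1)$ and $\mu((\rho,1))>0$.

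**Remark 2:** A sinusoid samples the transfer function on the unit circle. A design satisfying (7) samples it on the real axis outside the circle, where a minimum-phase transfer function cannot change sign.

By (b) and (c), success on $\mathcal M$ already implies success on $\mathcal Z_0$. Thus poles, delays and non-real zeros impose no restriction on the bandwidth of the perturbation. Only real zeros in $(1,\infty)$ do. No nonzero measure is carried by $[\rho,1)$ for every $\rho$, so no design succeeds for all stable actuators.

**Proof of Theorem 2:** We use Hausdorff's theorem [5, Ch. VII] in the following form. Let $L$ be a linear functional on real polynomials with $L\big((q-r_-)^j(r_+-q)^l\big)\ge0$ for all $j,l\ge0$. Then $L(p)=\int p\,d\mu$ for a unique finite positive measure $\mu$ on $[r_-,r_+]$.

For necessity, fix any $\lambda\in(0,1)$ and put $L(p)=K(q^np)$, with $n=1$ in (b) and (c).

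In (a), take $p=(1+\lambda q)^j(1-\lambda q)^l$. Then $q^np\in\mathcal M_n$ and $p(1)>0$, so $L(p)>0$ by (6). This gives (7) with $\mu$ on $[-1/\lambda,1/\lambda]$.

In (b) and (c), take $p=(q-\rho)^j(1-\lambda q)^l$, with $\rho=0$ in (b). Then $qp\in\mathcal Z_\rho$, and $qp\in\mathcal M$ if $\rho=0$. Again $L(p)>0$, and (7) holds with $\mu$ on $[\rho,1/\lambda]$.

Since $|c_m|\le\|d\|\|w\|$, the even moments of $\mu$ are bounded, so $\mu$ is carried by $[-1,1]$. The Cesàro means of (7) then tend to $\mu(\{1\})$, which is zero by (3). The non-degeneracy conditions follow from $L(1)>0$ in (a), and from $L(q-\rho)>0$ in (b) and (c).

For sufficiency, write $g=q^np$. The Taylor series of $p$ converges uniformly on $[-1,1]$, so (7) gives $K(g)=\int p\,d\mu$. In (a), $g(1)p(r)>0$ on $[-1,1]$. In (b) and (c), $g(1)p(r)>0$ on $(\rho,1]$, and $g(1)p(\rho)\ge0$. In each case (6) follows. ■

We now ask which perturbations admit such a demodulating signal. Let $\mathcal P_k$ be the closed linear span of $\{v_j:j\le k\}$ in mean square, and let $\sigma_\infty$ be the distance from $v_0$ to $\mathcal P_{-1}$. We call $v$ *unpredictable* if $\sigma_\infty>0$, and *predictable* otherwise. The Szegő–Kolmogorov formula [2, Sec. 5.8] states that

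$$
\sigma_\infty^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log S_v(\omega)\,d\omega\Big).
$$

Here $S_v$ is the density of the absolutely continuous part of the spectrum, normalized to be one for unit white noise. Periodic and quasi-periodic signals are predictable, and so is any random signal whose spectrum omits an interval.

Two elementary facts will be needed.

*The washout filter preserves the past.* Suppose $H\ne1$. As $\lambda\uparrow1$,

$$
\frac{1+hq}{1-\lambda q}\,w_k=\frac{1-q}{1-\lambda q}\,v_k\to v_k
$$

in mean square. Indeed, the last multiplier is bounded by 2 on the unit circle and tends to one except at frequency zero, where $v$ has no spectral line. So $\{w_j:j\le k\}$ also spans $\mathcal P_k$. As $\eta_0=1$, the sequences $v$ and $w$ have the same one-step prediction errors.

*Zeros can be reflected.* Given a nonzero real polynomial $p$, replace each factor $q-a$ with $|a|<1$ by $1-\bar aq$. Choose the sign of the result $p^\sharp$ so that $p^\sharp(0)>0$. Then $p^\sharp$ is real, has degree at most that of $p$, and has no zero in the open unit disc. Since $|q-a|\le|1-\bar aq|$ in the disc, with equality on the circle,

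$$
p^\sharp(r)\ge|p(r)|\ \text{ on }[-1,1],\qquad \|p^\sharp(q)w\|=\|p(q)w\|. \tag{8}
$$

**Theorem 3:** Let $v$ be a scalar perturbation as in Assumption 1.1.

(a) There is a $d$ for which $(v,d)$ succeeds on all of $\mathcal M$ if and only if $v$ is unpredictable. In that case, for any given $\rho\in[0,1)$, some $d$ that is a causal linear function of $v$ succeeds on all of $\mathcal Z_\rho$.

(b) There is a $d$ for which $(v,d)$ succeeds on all of $\mathcal M_n$ if and only if $v$ is unpredictable or has a spectral line at frequency $\pi$.

(c) Let $e_m$ be the distance from $w_0$ to $\mathcal P_{-m}$. If (7) holds with $\mu$ carried by $[-1,1]$, then for all $0\le s<1$ and $m\ge1$,

$$
\mu([-s,s])\le\|d\|\big(e_m+s^m\|w\|\big). \tag{9}
$$

**Remark 3:** The obstruction does not come from actuators that are close to instability or close to losing minimum phase. The necessity proof of Theorem 2(b) uses only the actuators $q^{1+j}(1-\lambda q)^l$, where $\lambda>0$ is fixed and arbitrarily small. It needs only $L\ge0$ on them to produce $\mu$. Hence, if $v$ is predictable, then for every $d$ either one of these actuators makes the loop repelling, or (9) gives $\mu=0$ and $K$ vanishes for all actuators.

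**Proof of Theorem 3:** We begin with (c). By (7), (8) and the Cauchy–Schwarz inequality, every nonzero real polynomial $p$ satisfies

$$
\int|p|\,d\mu\le\int p^\sharp\,d\mu=\mathbb E\big(d_0\,p^\sharp(q)w_{-n}\big)\le\|d\|\,\|p(q)w\|. \tag{10}
$$

The outer inequality is trivial for $p=0$. Choose polynomials $p_j$ such that $q^mp_j(q)w_0$ converges to the projection of $w_0$ on $\mathcal P_{-m}$. Then

$$
\|(1-q^mp_j)w\|\to e_m,\qquad \limsup_j\|p_jw\|\le\|w\|.
$$

On $[-s,s]$ we have $1\le|1-r^mp_j(r)|+s^m|p_j(r)|$. Integrating and applying (10) to both terms gives (9).

For necessity in (a) and (b), suppose $v$ is predictable. Then all the spaces $\mathcal P_k$ coincide, so $e_m=0$ for every $m$. Letting $m\to\infty$ in (9) gives $\mu((-1,1))=0$. By Theorem 2(b), no design succeeds on $\mathcal M$.

By Theorem 2(a), success on $\mathcal M_n$ now requires $c_{n+m}=\gamma(-1)^m$ with $\gamma>0$. Let

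$$
\chi_k=\lim_{M\to\infty}\frac1M\sum_{m<M}(-1)^mw_{k-m}
$$

be the spectral component of $w$ at frequency $\pi$. Then $\gamma=\mathbb E(d_0\chi_{-n})$, so $\chi\ne0$. As $\eta(-1)\ne0$, this holds exactly when $v$ has a line at $\pi$. Conversely, if $\chi\neq0$, then $d_k=\chi_{k-n}$ gives $c_{n+m}=\|\chi\|^2(-1)^m$, and Theorem 2(a) applies.

Now suppose $v$ is unpredictable. Let $\epsilon_k$ be the one-step prediction error divided by $\sigma_\infty$. The $\epsilon_k$ are orthonormal, with $\epsilon_k\in\mathcal P_k$ and $\epsilon_k\perp\mathcal P_{k-1}$. Put $\psi_j=\mathbb E(w_0\epsilon_{-j})$ and $\Psi(r)=\sum_{j\ge0}\psi_jr^j$. The $\psi_j$ are square summable, and $\Psi(0)=\sigma_\infty$. For $0\le r<1$ take

$$
d_k=\sum_{j\ge0}r^j\epsilon_{k-1-j}.
$$

This is a fixed causal linear function of $v$, so Assumption 1.1 holds, and

$$
c_{1+m}=\sum_{j\ge m}r^j\psi_{j-m}=\Psi(r)\,r^m .
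$$

If $\Psi(r)$ were zero, the nonzero element $d_0$ of $\mathcal P_{-1}$ would be orthogonal to $\mathcal P_{-1}$. Hence $\Psi>0$ on $[0,1)$ by continuity. Thus (7) holds with a positive point mass at $r$. Choosing $r\in(\rho,1)$ and applying Theorem 2 completes the proof. ■

The link with prediction is also quantitative. For an actuator in $\mathcal M_n$, the first nonzero coefficient $g_n$ has the sign of $g(1)$, and $|g_n|$ is the geometric mean of $|G|$ over the unit circle. So $K(g)/g_n$ measures the gain of the design independently of the scale of the actuator. Let $\sigma_m$ be the root mean square error of the best linear prediction of $w_0$ from $w_{-1},\dots,w_{-m}$.

**Theorem 4:** For every scalar perturbation $v$ as in Assumption 1.1,

$$
\max_{\|d\|\le1}\ \inf_{g\in\mathcal M_n}\frac{K(g)}{g_n}=\sigma_\infty . \tag{11}
$$

If the infimum is restricted to $g=q^np$ with $p$ a polynomial of degree at most $m$, the value is $\sigma_m$.

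**Remark 4:** We have $\sigma_\infty\le\|v\|$, with equality exactly when $v$ is uncorrelated. The design of [12] gives $K(g)=\|v\|^2g_n$, whatever the washout filter. It therefore attains the largest guaranteed gain on $\mathcal M_n$ among all designs with the same $\|v\|$ and $\|d\|$.

By (6), that design succeeds for a general stable actuator of relative degree $n$ exactly when $g_nG(1)>0$. This means that $G$ has an even number of real zeros in $(1,\infty)$, counted with multiplicity.

**Proof of Theorem 4:** Let $p$ be a prediction error polynomial of order $m$, so that $p(0)=1$ and $\|p(q)w\|=\sigma_m$. For $0<\lambda<1$, the actuator $g=q^np^\sharp(\lambda q)$ lies in $\mathcal M_n$, and $g_n\ge1$ by (8). If $\|d\|\le1$, then

$$
K(g)/g_n\le\|p^\sharp(\lambda q)w\|\to\sigma_m\quad\text{as }\lambda\uparrow1 .
$$

Since $\sigma_m\to\sigma_\infty$, both upper bounds follow.

The choice $d_k=\epsilon_{k-n}$ gives $K(g)=\sigma_\infty g_n$ on $\mathcal M_n$. The choice $d_k=p(q)w_{k-n}/\sigma_m$ gives $K(g)=\sigma_mg_n$ on the restricted class, because a prediction error is orthogonal to the variables used in the prediction. If the relevant error is zero, take $d=0$. ■

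Theorem 3 uses actuators of unbounded order. For periodic signals a much smaller family suffices, however many frequencies are used. Let $\nu$ be the cross-spectral measure, defined by

$$
c_{n+m}=\int_{(-\pi,\pi]}e^{-im\theta}\,d\nu(\theta),\qquad m\in\mathbb Z .
$$

It is finite, conjugate symmetric, and absolutely continuous with respect to the spectral measure of $v$.

**Theorem 5:** If $\nu$ has an atom at some $\omega\in(0,\pi)$, then the loop is repelling for some actuator in $\mathcal M_n$ of the form

$$
G(z)=z^{1-n}\,\frac{z-a}{(z-\alpha)(z-\bar\alpha)},\qquad -1<a<1,\quad|\alpha|<1. \tag{12}
$$

In particular, if $v$ has pure point spectrum and no line at $\pi$, then every design $(v,d)$ fails for some actuator (12).

**Remark 5:** For $n=1$ the actuator (12) has order two, and this cannot be lowered. A sinusoid of frequency $\omega$ with $d_k=w_{k-1}$ gives $K(g)=\|w\|^2g_1\operatorname{Re}(1-ae^{i\omega})^{-1}$ for $G=g_1/(z-a)$, which satisfies (6). So the first order case analyzed in [12] is also within reach of periodic ES. The advantage of stochastic perturbations begins at order two.

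**Proof of Theorem 5:** Let $\operatorname{Im}\alpha>0$, and put

$$
\Gamma(\alpha)=\sum_{m\ge0}c_{n+m}\alpha^m=\int\frac{d\nu(\theta)}{1-\alpha e^{-i\theta}} .
$$

For (12) we have $g(1)>0$, and partial fractions give

$$
K(g)=\frac{\operatorname{Im}\big[(\alpha-a)\Gamma(\alpha)\big]}{\operatorname{Im}\alpha}.
$$

Take $\alpha=e^{i\omega}(1-te^{i\phi})$ with $|\phi|<\pi/2$, and let $t\downarrow0$. Since $1-|\alpha|\sim t\cos\phi$, dominated convergence gives $t\Gamma(\alpha)\to\nu(\{\omega\})e^{-i\phi}$. Therefore

$$
tK(g)\to\frac{\operatorname{Im}\big[(e^{i\omega}-a)\,\nu(\{\omega\})\,e^{-i\phi}\big]}{\sin\omega}.
$$

As $a$ ranges over $(-1,1)$, the argument of $e^{i\omega}-a$ covers an open interval of length $\pi/2$. The argument of the bracket thus covers an open interval of length $3\pi/2$. The limit is consequently negative for some $a$ and $\phi$, and then $K(g)<0$ for small $t$.

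If $v$ has pure point spectrum and no line at $\pi$, then $\nu$ is purely atomic with no atom at $0$ or $\pi$. Either the first part applies, or $\nu=0$ and $K=0$. ■

### B. Vector Case

Let $N\ge2$. We say that the inputs have *separate* actuators if $G$ is diagonal. The map may couple the inputs arbitrarily.

**Theorem 6:**

(a) A design succeeds for every $A$ and every diagonal $G$ with entries in $\mathcal M$ if and only if $C_m$ is diagonal for all $m\ge1$ and each pair $(v_i,d_i)$ succeeds on $\mathcal M$. In particular, every component of $v$ must be unpredictable. Such a design also succeeds for diagonal $G$ with entries in $\mathcal Z_0$.

(b) For every $N$ there is a bounded symmetric design of this kind in which all $2N$ signals are causal linear filterings of one scalar sequence of independent signs.

(c) Every design fails for some diagonal $A$ and some actuator

$$
g(q)=q\big(I+(q^m-1)J\big),\qquad J^2=0,\quad m\ge1. \tag{13}
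$$

**Remark 6:** The actuator (13) has $G(1)=I$. It is minimum phase of relative degree one, because $g(q)/q$ has the polynomial inverse $I-(q^m-1)J$. The scalar theory therefore extends to separate actuators but not to all coupled ones.

**Proof of Theorem 6:** (a) Under the stated conditions $K$ is diagonal. For entries in $\mathcal Z_0$, the diagonal matrix $G(1)K$ is positive definite by Theorem 2. The matrix $KAG(1)$ is similar to $G(1)KA$, which is a product of two positive definite matrices. Its eigenvalues are thus positive.

Conversely, consider diagonal actuators with $G(1)=I$. Success gives $\operatorname{tr}(KA)>0$ for all positive definite $A$, so $K+K^T$ is positive semidefinite. Column $j$ of $K$ depends only on the $j$th actuator.

Fix $i$, take $q^m$ as the $i$th actuator, and average $K$ over $m=1,\dots,M$ with the other actuators held fixed. By (3), the limit $\bar K$ as $M\to\infty$ has zero $i$th column. Its other columns are unchanged, and $\bar K+\bar K^T$ is positive semidefinite with a zero $i$th diagonal entry. Hence $\bar K_{ij}+\bar K_{ji}=0$, and so $K_{ij}=0$ for $j\ne i$.

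Taking $q^l$ as the $j$th actuator shows that $C_l$ is diagonal for every $l\ge1$. With $A=I$, success now requires (6) for each pair $(v_i,d_i)$. Unpredictability follows from Theorem 3.

(b) Let the $\epsilon_k$ be independent fair signs. Choose distinct $r_1,\dots,r_N\in(0,1)$, and let $\ell_j$ be the Lagrange polynomials with $\ell_j(r_i)=\delta_{ij}$. For any $\kappa>0$ put

$$
v_{j,k}=\kappa\,\ell_j(q)\epsilon_k,\qquad d_{i,k}=\sum_{m\ge0}r_i^m\epsilon_{k-1-m}.
$$

If $p$ is analytic on the closed unit disc, then $\mathbb E\big(d_{i,0}\,p(q)\epsilon_{-1}\big)=p(r_i)$. Consequently

$$
(C_{1+m})_{ij}=\kappa\,\eta(r_i)\,r_i^m\,\delta_{ij}.
$$

Since $\eta(r_i)>0$, Theorem 2(b) and part (a) apply.

(c) For (13), put $E=C_{m+1}-C_1$. Then $K=C_1+EJ^T$, and

$$
\operatorname{tr}(KA)=\operatorname{tr}(C_1A)+\operatorname{tr}(J^TAE).
$$

Suppose that the design always succeeds, so that this trace is always positive. As $J$ may be multiplied by any real number, $\operatorname{tr}(J^TAE)=0$ whenever $J^2=0$.

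Such matrices span the matrices of trace zero. To see this, take $\mathbf e_i\mathbf e_j^T$ and $(\mathbf e_i+\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ with $i\ne j$, where the $\mathbf e_i$ are the coordinate vectors. So $AE$ is a multiple of $I$ for every positive diagonal $A$, which forces $E=0$.

All the $C_m$, $m\ge1$, are then equal, and they vanish by (3). This gives $K=0$, a contradiction. ■

## IV. CONVERGENCE WITHOUT TUNING

In Section III the signals are fixed, but how small $\beta$ must be still depends on the plant. A decreasing gain removes this dependence. Let $X$ be a known product of compact intervals that contains $x^*$, and let $\Pi$ be the projection onto $X$. Take $x_0\in X$ and replace the last line of (1) by

$$
x_{k+1}=\Pi\Big(x_k-\frac{d_k\,\eta(q)y_k}{k+1}\Big). \tag{14}
$$

**Theorem 7:** Let the design be bounded and symmetric. Suppose it satisfies the condition of Theorem 2(b) if $N=1$, or that of Theorem 6(a) if $N\ge2$. Then (14) gives $x_k\to x^*$ almost surely, for every $A$ and every diagonal actuator with entries in $\mathcal Z_0$.

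**Proof:** The argument is of the standard kind [9]. Here $b=0$, and $W=G(1)K^{-1}$ is positive and diagonal. Let $V(x)=(x-x^*)^TW(x-x^*)$. The projection does not increase $V$. For some $c\in(0,1]$,

$$
2(x-x^*)^TWf(x)=-4(x-x^*)^TG(1)AG(1)(x-x^*)\le-cV(x).
$$

All signals are bounded, so $x_{k+1}-x_k=O(1/k)$. The coefficients in (4) decay geometrically in $m$, uniformly in $k$, and hence $F_k(x)-F_k(x_k)\to0$. Writing $V_k=V(x_k)$, we obtain

$$
V_{k+1}\le V_k+\frac{a_k-cV_k}{k+1},
$$

where

$$
a_k=2(x_k-x^*)^TW\big(F_k(x_k)-f(x_k)\big)+o(1).
$$

By (5), the main part of $a_k$ is a finite sum of products. In each product, one factor is bounded with increments $O(1/k)$, and the other has partial sums $o(k)$. Summation by parts gives $t_k=k^{-1}\sum_{j<k}a_j\to0$ almost surely.

Since $t_{k+1}=t_k+(a_k-t_k)/(k+1)$, the difference $U_k=V_k-t_k$ satisfies

$$
U_{k+1}\le\Big(1-\frac c{k+1}\Big)U_k+\frac{(1-c)t_k}{k+1}.
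$$

As $t_k\to0$ and $\sum_k1/k$ diverges, $\limsup U_k\le0$. Thus $V_k\to0$. ■

## V. EXAMPLES

A simple scalar design covered by Theorem 7 is a two-state Markov chain. Let $v_k=\pm\sigma$ change sign with probability $(1-r)/2$ at each step, where $0<r<1$, and take $d_k=v_k$ with no delay. Then $\mathbb E(v_0v_{-m})=\sigma^2r^m$ for $m\ge0$, so

$$
K=\sigma^2H(1/r)\,G(1/r).
$$

This design succeeds on $\mathcal Z_\rho$ for every $\rho<r$. Unlike the white design, it does not need the relative degree.

Table I compares three designs with $H=1$ and unit amplitude:

- the square wave $+1,+1,-1,-1,\dots$ with $d_k=v_{k-1}$, for which $K=\operatorname{Re}(g(i)/i)$;
- the white design of [12] with $d_k=v_{k-1}$, for which $K=g_1$;
- the Markov design with $r=3/4$, for which $K=G(4/3)$.

The entries are evaluations of these formulas. Every actuator listed has $G(1)>0$, so success means $K>0$.

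**TABLE I. AVERAGED GAIN $K$ FOR THREE DESIGNS**

| $G(z)$ | Square wave | White | Markov |
|---|---|---|---|
| $1/(z-0.95)$ | 0.53 | 1 | 2.61 |
| $(z-0.9)/(z^2+0.5z+0.9)$ | −1.35 | 1 | 0.13 |
| $z^{-2}/(z-0.95)$ | −0.53 | 0 | 1.47 |
| $(2-z)/z^2$ | −1 | −1 | 0.38 |
| $(1.25-z)/z^2$ | −1 | −1 | −0.05 |

The first row is the actuator simulated in [12], and the second illustrates Theorem 5. The third has an unmodeled delay. The last two have a real zero on either side of $1/r=4/3$, which is the boundary given by Theorem 2(c).

## VI. FURTHER WORK

The amplitude constraint on $v$ may force a very small $\kappa$ in Theorem 6(b), and the best gain available from one noise source as $N$ grows remains to be found. It is also open which predictable perturbations with continuous spectrum tolerate all minimum-phase actuators of a given finite order. Continuous time loops and nonlinear actuators have not been treated.
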